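# When Features Absorb Auto-Regressive Lags: Exact Limits and Sharp Thresholds for Spike-and-Slab Selection with Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study spike-and-slab selection of lagged features when the errors are autocorrelated and the working model for them may be wrong. This covers joint selection of features and error lags, and the two-stage method that selects the features first. The $p$ candidate series and the errors are mutually independent Gaussian processes. The numbers of lags and the true coefficients are fixed, $p/n\to\infty$, and $\log p=o(n)$.

For a size-capped Zellner prior charging $c\log(p/n)$ per feature, with $c>1$, we find the exact first-order limit of the posterior. The minimizers of a finite-dimensional problem in the spectral densities determine the model size, the residual variance and the residual spectrum. For stationary data this gives a sharp threshold for selection consistency. Between $1$ and an explicit critical penalty, the posterior selects of order $n/\log(p/n)$ irrelevant features. In the two-stage method these features whiten the residuals of the selected model, and the second-stage estimate of the autoregression is then always inconsistent. For independent random walks, under a slightly narrower range of $p$, the failure occurs at every $c>1$, and the Durbin–Watson statistic converges to an explicit positive constant.

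## 1 Introduction

A time-series regression can explain persistence in two ways: through persistent covariates and their lags, or through autoregressive errors. Manna and Ghosh [13] proposed selecting both with spike-and-slab priors, allowing $\log p=o(n)$. Their theory, which builds on [5], conditions on the autoregressive coefficients. Their algorithm has two stages. It selects features as if the errors were independent, and then selects lags from the residuals. This leaves a basic question open. When can the two selections be separated, and what is selected when they cannot?

Sufficient conditions for estimation or selection with dependent data are known for the lasso [19, 1], its feasible generalized least squares version [14], generalized Bayesian methods [3], and stepwise selection with unit roots [12]. Penalties that account for the number of candidate models are calibrated for independent errors in [4]. These results do not describe the fit when the dependence is too strong for the penalty.

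The literature on spurious regression describes failure in other regimes. With a fixed number of independent random walks, the Durbin–Watson statistic tends to zero [10, 15]. With a growing number, $R^2$ tends to one [16]. The simulations in [9] show that persistence and the search over predictors reinforce each other. For independent observations, [8] approximates the law of the best spurious fit with $s$ features when $s\log p$ is small relative to $n^{1/7}$. The regime needed here is $s\log(p/n)\asymp n$, with dependent observations and a model size chosen by the posterior.

We solve this regime for independent Gaussian series, a fixed true model and fixed lag lengths, under the prior of Section 2.

1. **Exact limit.** For penalty constants $c>1$, Theorem 3.1 describes the posterior through a variational problem. The irrelevant features act together like a Gaussian process with a fitted spectrum. Offering $r$ lags of each series produces a hierarchy of $r$ such processes.
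2. **Sharp threshold.** For stationary data, Theorem 3.2 gives necessary and sufficient conditions for selection consistency, apart from boundary cases. The threshold can be arbitrarily large even when the usual test of each single irrelevant feature is conservative.
3. **Absorption of the lags.** When $c$ lies between $1$ and the critical penalty, Theorem 4.1 shows that the first-stage residuals are strictly whiter than the errors, and that the second stage is inconsistent.

The closest mathematical work is in lossy compression. Sparse combinations of white Gaussian columns attain the Gaussian rate-distortion function [17, 18], and [6] treats mismatched codebooks with independent codewords. We borrow from [17] the idea of encoding successively with fresh pools of columns. Autocorrelated columns need a preconditioner that changes along the way, and ours is a discrete analogue of Föllmer's entropy-minimizing drift. The matching bound uses one first-moment estimate per level, as in Derrida's generalized random energy model [7].

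Section 2 gives the model. Section 3 states the limit theorem and the threshold. Section 4 treats the two-stage procedure, Section 5 gives closed-form examples, and Section 6 discusses the scope. The main proofs are in the Appendix.

## 2 Bayesian Model for Feature and Lag Selection

Write $z=e^{i\omega}$ and $\int\psi=(2\pi)^{-1}\int_{-\pi}^{\pi}\psi\,d\omega$. Let $\Gamma(\psi)$ be the $n\times n$ Toeplitz matrix with entries $\int\psi z^{s-t}$. A stationary series has *spectrum* $\psi$ if its covariance matrix is $\Gamma(\psi)$.

The design $X$ has columns $(x_{j,t-l})_{t\le n}$ for $1\le j\le p$ and $0\le l<r$, and
$$y=X\beta^*+\epsilon .$$

**Condition 1.** The series $\epsilon,x_1,\dots,x_p$ are independent, centered, stationary and Gaussian. The spectrum of $\epsilon$ is $f$. The spectrum $h_j$ of $x_j$ lies in a fixed finite set $\mathcal H$, each member of which is shared by a fraction of the series bounded away from zero. All these spectra are fixed, continuous and positive. The integer $r$, the support $S^*$ of $\beta^*$ and the nonzero entries of $\beta^*$ are fixed.

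We observe $D^{-\iota}y$ and $D^{-\iota}X$, where $D$ is the lower triangular first-difference matrix. The case $\iota=0$ is *stationary*. The case $\iota=1$ is *integrated*: the response and the columns are partial sums.

The working model for the observed errors is AR($q$), with $q$ fixed. Let $a_\phi(z)=1-\sum_{l\le q}\phi_lz^l$, and let $A(\phi)$ be the lower triangular Toeplitz matrix of this filter. The working covariance of $\epsilon$ is then $\sigma^2G_\phi$, where
$$G_\phi=D^{\iota}A(\phi)^{-1}\big(D^{\iota}A(\phi)^{-1}\big)^{\top},\qquad \det G_\phi=1 .$$

The prior has four parts.

- Columns enter the model $S$ independently with probability $\pi_n$, subject to $|S|\le\bar s$.
- The vector $\phi$ has a fixed law $\mu$ whose support $\mathcal A$ is a compact subset of the stationarity region.
- The variance $\sigma^2$ has density proportional to $1/\sigma^2$.
- Given these, $\beta_S\sim N\big(0,\tau_n\sigma^2(X_S^\top G_\phi^{-1}X_S)^{-1}\big)$ and $\beta_{S^c}=0$.

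A point-mass spike with a Zellner slab is the kind of prior used in the computations of [13]. A spike-and-slab law $\mu$ gives joint selection. The choice $\mu=\delta_0$ gives the first stage of the two-stage procedure.

Let $\hat\beta$ be the generalized least squares estimate for $(S,\phi)$. Put $e=y-X\hat\beta$ and $\mathrm{RSS}_S(\phi)=e^\top G_\phi^{-1}e$. Integrating out $\beta_S$ and $\sigma^2$ gives
$$\Pi(S,d\phi\mid y)=Z_n^{-1}e^{-n\mathcal J(S,\phi)/2}\mu(d\phi),\qquad \mathcal J(S,\phi)=\log R_S(\phi)+\frac{2\lambda_n|S|}{n},$$
where
$$R_S(\phi)=\frac{\mathrm{RSS}_S(\phi)+y^\top G_\phi^{-1}y/\tau_n}{n},\qquad \lambda_n=\log\frac{1-\pi_n}{\pi_n}+\frac12\log(1+\tau_n).$$
We call $e^{-n\mathcal J/2}$ the *weight* of $(S,\phi)$. Set
$$L=\log(p/n),\qquad \langle S\rangle=2L|S|/n .$$

**Condition 2.** As $n\to\infty$, we have $L\to\infty$, $\log p=o(n)$, $\lambda_n/L\to c\in(0,\infty)$ and $\tau_n/n^{\iota}\to\infty$. The cap satisfies $\bar sL/n\to\infty$ and $\bar s\log L=o(n)$. If $\iota=1$, then also $\log\log n=o(L)$ and $L\log n=o(n)$.

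The cap $\bar s=\lfloor n/\sqrt L\rfloor$ qualifies. The condition on $\tau_n$ gives $R_S(\phi)=\mathrm{RSS}_S(\phi)/n+o_P(1)$, uniformly in $S$ and $\phi$. Conditions 1 and 2 are assumed throughout, and "whp" means with probability tending to one.

## 3 Posterior Limit and Consistency

### 3.1 The variational problem

Let $\mathcal C_m$ be the convex cone generated by the functions $|b(z)|^2h$, where $h\in\mathcal H$ and $b$ is a real polynomial of degree less than $r$ with at most $m$ nonzero coefficients. These are the spectra obtainable using at most $m$ lags of each series. The cone is closed and finite-dimensional.

For $\phi\in\mathcal A$ and $k=(k_1,\dots,k_r)\in\mathcal C_1\times\dots\times\mathcal C_r$, put
$$u_0=d_\phi:=\frac{|1-z|^{2\iota}}{|a_\phi|^2},\qquad u_m=u_{m-1}+k_m,$$
and define
$$Q=\int\frac f{u_r},\qquad I=\sum_{m=1}^r m\int\log\frac{u_m}{u_{m-1}},\qquad P_c(\phi,k)=\log Q+cI. \tag{1}$$
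Define also
$$g=u_0^2\left[\frac f{u_r^2}+cQ\sum_{m=1}^r m\Big(\frac1{u_{m-1}}-\frac1{u_m}\Big)\right]. \tag{2}$$
For $r=1$, $P_c$ is the Whittle criterion of a Gaussian-process regression, with its log-determinant multiplied by $c$.

For a sequence of $n\times n$ matrices and a continuous $\psi$, write $M\approx\psi$ if $\|M\|=O(1)$ and $\|M-\Gamma(\psi)\|_F^2=o(n)$. Sample autocovariances are quadratic forms in such matrices.

### 3.2 Three lemmas

The first lemma excludes very large models and very large coefficients.

**Lemma 1.** *Let $c>1$.*

*(a) For every $K$ there is a $B$ such that whp $\sum_{\langle S\rangle>B,\,|S|\le \bar s}\sup_\phi e^{-n\mathcal J(S,\phi)/2}\le e^{-Kn}$.*

*(b) For every $B$ there is a $C$ such that whp $\|\epsilon-Xb\|^2\ge n(1+\|b\|^2)/C$ for all $b$ supported on a set $S\cup S^*$ with $\langle S\rangle\le B$.*

The second lemma limits how well, and how many, models can fit the errors. For a column set $T$, let $T_j$ be the set of lags of series $j$ in $T$. For $b$ supported on $T$, put $b_j(z)=\sum_l b_{jl}z^l$ and
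$$v_m(T,b)=\sum_{j:\,|T_j|=m}|b_j|^2h_j\in\mathcal C_m .$$
For a positive function $w$, set $U_0=1/w$ and $U_m=U_{m-1}+v_m/m$. Define
$$\Psi(w,v)=\int F(w),\qquad F(w)=\frac f{U_r}+\sum_{m=1}^r m\log\frac{U_m}{U_{m-1}} .$$

**Lemma 2.** *Let $W\approx w>0$ be deterministic symmetric matrices with smallest eigenvalues bounded below by a positive constant. For all $B,\delta>0$, whp*
$$\sum_{\langle T\rangle\le B}\ \sup_{\|b\|\le B}\exp\Big\{-\tfrac12(\epsilon-Xb)^\top W(\epsilon-Xb)-L|T|+\tfrac n2\Psi\big(w,v(T,b)\big)\Big\}\le e^{\delta n},$$
*where $b$ ranges over vectors supported on $T$.*

The third lemma shows that this bound is attained. Its proof is constructive.

**Lemma 3.** *Let $c>0$ and $\delta>0$, and fix $(\phi,k)$ with $Q<\infty$. Whp there is a model $S\supseteq S^*$ with $|S|\le \bar s$ and $\mathcal J(S,\phi)\le P_c(\phi,k)+\delta$. Also, whp $Z_n\ge e^{-n(P_c(\phi,k)+\delta)/2}$.*

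### 3.3 Main theorems

Let $\Delta$ be the variance of $\tilde x_t^\top(\hat\beta-\beta^*)$, where $\tilde x_t$ is a row of an independent copy of $X$. For stationary data it is the excess out-of-sample error of the fitted regression.

**Theorem 3.1.** *Assume Conditions 1 and 2 with $c>1$. The set $\mathcal M$ of minimizers of $P_c$ is nonempty and compact, and*
$$-\frac2n\log Z_n\ \xrightarrow{P}\ P^*:=\min P_c .$$
*Fix $\delta>0$ and finitely many deterministic symmetric $M_i\approx\psi_i$. The posterior probability of the following event tends to one in probability. There is a point $(\phi',k)\in\mathcal M$ with $|\phi-\phi'|<\delta$ such that*
$$\langle S\rangle,\qquad \frac{\mathrm{RSS}_S(\phi)}n,\qquad \Delta,\qquad \frac{e^\top M_ie}n$$
*are within $\delta$ of the respective values at $(\phi',k)$ of*
$$I,\qquad Q,\qquad cQ\sum_m m\int k_m,\qquad \int\psi_i\,g .$$
*The same event holds whp for every minimizer of $\mathcal J$ over $|S|\le\bar s$ and $\phi\in\mathcal A$.*

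Thus $g$ is the limiting spectrum of $e$. In the integrated case $e$ is the differenced residual, and $Q=\infty$ at $k=0$. The posterior then selects of order $n/L$ irrelevant features for every $c>1$.

For stationary data there is a phase transition. To locate it we need one more condition.

**Condition 3.** We have $\iota=0$ and $\lambda_n/\log p\to c_0$. The function $\phi\mapsto\int f|a_\phi|^2$ has a unique minimizer $\phi^\circ$ on $\mathcal A$.

Uniqueness is automatic if $\mu$ is a point mass, or if the errors are AR($q$) with coefficients in $\mathcal A$. Write $a_\circ=a_{\phi^\circ}$ and $\sigma_0^2=\int f|a_\circ|^2$. Define
$$c^*=\sup_{\phi\in\mathcal A,\ k\ne0}\frac{\log(\sigma_0^2/Q)}{I},\qquad
\kappa=\max\left\{1,\ \max_{h\in\mathcal H,\ b\ne0}\frac{\int f|a_\circ|^4|b|^2h}{\|b\|_0\,\sigma_0^2\int|a_\circ|^2|b|^2h}\right\},$$
where $b$ has degree less than $r$ and $\|b\|_0$ nonzero coefficients. The constant $\kappa$ measures what one irrelevant series can do. The constant $c^*$ measures what many can do together.

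**Theorem 3.2.** *Assume Conditions 1–3. Then*
$$1\le\kappa\le c^*\le\max_{\phi\in\mathcal A}\frac{\max_\omega f|a_\phi|^2}{\int f|a_\phi|^2}, \tag{3}$$
*and the following hold.*

*(i) If $c>c^*$ and $c_0>\kappa$, then $\Pi(S=S^*,\,|\phi-\phi^\circ|<\delta\mid y)\xrightarrow{P}1$ for every $\delta>0$.*

*(ii) If $c<c^*$, then whp $\Pi(S=S^*\mid y)\le e^{-\delta n}$ for some $\delta>0$. If $1<c<c^*$, the posterior concentrates on models of size of order $n/L$.*

*(iii) If $c_0<\kappa$, then $\Pi(S=S^*\mid y)\xrightarrow{P}0$.*

*In particular, if $\log n=o(\log p)$, selection is consistent for $c>c^*$ and inconsistent for $c<c^*$.*

The next statement shows what a correct lag model contributes.

**Corollary 3.3.** *Assume Conditions 1–3. If the errors are AR($q$) with coefficients in $\mathcal A$, then $c^*=1$. If $f\in\mathcal H$, the converse also holds.*

*Proof.* In the first case $\log\sigma_0^2=\int\log f$. Since $\int\log u_0=0$, Jensen's inequality gives
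$$\log Q\ge\int\log f-\int\log u_r\ge\log\sigma_0^2-I .$$
Hence $c^*\le1$. For the converse, take $h=f$ and $b=1$ in $\kappa$. This gives $\kappa\ge\int(f|a_\circ|^2)^2/(\int f|a_\circ|^2)^2$, which exceeds one unless $f|a_\circ|^2$ is constant. ∎

## 4 The Two-Stage Estimation Procedure

We consider the following version of the procedure in [13].

- **Stage 1.** Take $\mu=\delta_0$. Draw $S$ from the posterior, or take the posterior mode, and form the least squares residual $e$.
- **Stage 2.** Regress $e$ on its $q$ zero-padded lags, so that $\hat\phi=\arg\min_{\phi\in\mathbb R^q}\|A(\phi)e\|^2$.

The *flatness* of a spectrum is $\mathrm{fl}(\psi)=\exp(\int\log\psi)/\int\psi$. It is the fraction of the variance that cannot be predicted linearly from the past.

**Theorem 4.1.** *Assume Conditions 1 and 2 with $\iota=0$, $\mu=\delta_0$ and $1<c<c^*$. Every point of $\mathcal M$ has $I>0$ and satisfies*
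$$\mathrm{fl}(g)\ \ge\ e^{(c-1)I}\,\mathrm{fl}(f). \tag{4}$$
*If the errors are AR($q$) with coefficient vector $\phi^*$, there is a $\delta>0$ such that whp $|\hat\phi-\phi^*|\ge\delta$.*

Selecting among the $q$ lags with a penalty $o(n)$ does not repair this. A selected subset has a residual sum of squares within $o(n)$ of the full fit. By strict convexity, its coefficients are within $o_P(1)$ of $\hat\phi$.

## 5 Illustrations in Closed Form

### 5.1 AR(1) series and random walks

Take $r=1$ and $\mu=\delta_0$. Let the errors and all features be AR(1) with coefficient $\rho\in(0,1]$ and unit innovation variance. The value $\rho=1$ means random walks, that is, $\iota=1$ and $f=h=1$.

**Corollary 5.1.** *In this setting $c^*=(1+\rho^2)/(1-\rho^2)$, read as $\infty$ when $\rho=1$. For $1<c<c^*$ put*
$$\vartheta=\sqrt{\frac{c-1}{c+1}},\qquad Q=\frac{\sqrt{c^2-1}}{2\rho},\qquad \alpha=c-(1+\rho^2)Q>0 .$$
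*The Stage 1 model and its Durbin–Watson statistic satisfy*
$$\frac{L|S|}n\xrightarrow{P}\frac12\log\frac\rho\vartheta,\qquad \frac{\mathrm{RSS}}n\xrightarrow{P}Q,\qquad \mathrm{DW}\xrightarrow{P}2-2(1-\alpha)\vartheta .$$
*For $\rho<1$, the residual autocorrelation at lag $l\ge 0$ tends to $(1-\alpha l)\vartheta^l$. If also $q\ge2$, the limit of $\hat\phi$ has a nonzero coefficient at some lag $l\ge2$.*

*Proof.* Put $d=|1-\rho z|^2$ and $k_1=th$. Define $\theta\ge-\log\rho$ by $d+t=2\rho(\cosh\theta-\cos\omega)$. Then
$$Q=\int\frac1{d+t}=\frac1{2\rho\sinh\theta},\qquad I=\theta+\log\rho .$$
So $P_c$ is strictly convex in $\theta$, with derivative $c-\coth\theta$. This gives $c^*=\coth(-\log\rho)$, and $e^{-\theta}=\vartheta$ at the minimizer.

For $\rho<1$, formula (2) equals
$$g_0=\frac{1+cQt}{d+t}-\frac t{(d+t)^2},$$
and for $\rho=1$ it equals $dg_0$. The Fourier coefficients of $1/(d+t)$ are $Q\vartheta^l$. Differentiating in $t$ shows that those of $1/(d+t)^2$ are $Q^2(c+l)\vartheta^l$. Hence those of $g_0$ are $Q(1-tQl)\vartheta^l$, and $tQ=\alpha$. Theorem 3.1 now gives the limits.

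A Yule–Walker solution supported on lag one would force the second autocorrelation to equal the square of the first. They differ by $\alpha^2\vartheta^2$. ∎

The decay rate $\vartheta$ seen by Stage 2 is set by the prior alone. The table evaluates the limits for $\beta^*=0$, so that every selected feature is irrelevant. The entries are not simulations.

| $\rho$ | $c$ | model size $\times\,L/n$ | $R^2$ | DW of residuals | DW of errors |
|---|---|---|---|---|---|
| 0.9 | 1.1 | 0.71 | 0.95 | 1.84 | 0.20 |
| 0.9 | 1.5 | 0.35 | 0.88 | 1.44 | 0.20 |
| 0.9 | 2 | 0.22 | 0.82 | 1.14 | 0.20 |
| 1 | 1.1 | 0.76 | 1 | 1.84 | 0 |
| 1 | 1.5 | 0.40 | 1 | 1.45 | 0 |
| 1 | 2 | 0.27 | 1 | 1.15 | 0 |

The classical warning sign of a spurious regression, $R^2>\mathrm{DW}$, appears in none of these rows.

### 5.2 A failure that no single feature reveals

Take $r=1$, $\mu=\delta_0$, $f=|1-\rho z|^{-2}$ and $h=f\,|1+\rho'z|^{-2}$, with $\rho,\rho'\in(0,1)$. The limiting variance of the usual $t$-statistic of an irrelevant feature is $\int fh/(\int f\int h)$. As $\rho'\to1$ it tends to $(1-\rho)/(1+\rho)<1$. So for $\rho'$ near one, each test is conservative and $\kappa=1$.

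Now take $k_1=th$ with $t=12(1-\rho)^2$. The bound $h\ge f/4$ gives $Q\le\frac12\int f$. The bound $h\le(\rho\rho'|1-z^2|^2)^{-1}$ gives $I\le\sqrt{t/(\rho\rho')}$. Therefore
$$c^*\ge\frac{\sqrt{\rho\rho'}}{5(1-\rho)} .$$
For $\rho=0.99$ and $\rho'$ near one, $c^*>19$ although $\kappa=1$. Inflating the penalty by the long-run variance of single-feature statistics is therefore not enough.

Lags of the features also matter. With $r=2$, the filter $b=1+\rho'z$ gives $\kappa\ge(1+\rho^2)/\{2(1-\rho^2)\}$.

## 6 Discussion

Irrelevant features and error lags compete to explain the same persistence, and (1) gives the outcome. With a correct lag model, the critical penalty is the one for independent errors. With a wrong or absent lag model it can be much larger, and residual diagnostics computed after selection can hide the failure. The upper bound in (3) gives a safe penalty that does not depend on the spectra of the features.

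The proofs use Gaussian series that are independent across $j$, and they keep $r$, $q$ and $\beta^*$ fixed. They give no convergence rates and do not decide the boundary cases $c=c^*$ and $c_0=\kappa$. The residual results concern a sampled or modal model, and do not cover model-averaged residuals or the behavior of a Markov chain before it mixes. The consistency statements of [13] condition on the true autoregressive coefficients, so they address a different question from Theorem 4.1.

## References

1. S. Basu and G. Michailidis. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43, 2015.
2. P. Brockwell and R. Davis. *Time Series: Theory and Methods*, 2nd ed. Springer, 1991.
3. S. Chakraborty, K. Khare and G. Michailidis. A generalized Bayesian approach for high-dimensional robust regression with serially correlated errors and predictors. arXiv:2412.05673, 2024.
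4. J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika* 95, 2008.
5. S. Chen and S. Walker. Fast Bayesian variable selection for high dimensional linear models: marginal solo spike and slab priors. *Electron. J. Stat.* 13, 2019.
6. A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching. *IEEE Trans. Inform. Theory* 48, 2002.
7. B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46, 1985.
8. J. Fan, Q.-M. Shao and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. *Ann. Statist.* 46, 2018.
9. W. Ferson, S. Sarkissian and T. Simin. Spurious regressions in financial economics? *J. Finance* 58, 2003.
10. C. Granger and P. Newbold. Spurious regressions in econometrics. *J. Econometrics* 2, 1974.
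11. R. Gray. Toeplitz and circulant matrices: a review. *Found. Trends Commun. Inf. Theory* 2, 2006.
12. S.-C. Huang, C.-K. Ing and R. Tsay. Model selection for unit-root time series with many predictors. arXiv:2505.04884, 2025.
13. A. Manna and S. K. Ghosh. Bayesian models for joint selection of features and auto-regressive lags: theory and applications in environmental and financial forecasting. arXiv:2508.10055, 2025.
14. K. Nobari and A. Gibberd. $\ell_1$-regularized generalized least squares. arXiv:2405.10719, 2024.
15. P. C. B. Phillips. Understanding spurious regressions in econometrics. *J. Econometrics* 33, 1986.
16. P. C. B. Phillips. New tools for understanding spurious regressions. *Econometrica* 66, 1998.
17. R. Venkataramanan, T. Sarkar and S. Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Trans. Inform. Theory* 60, 2014.
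18. R. Venkataramanan and S. Tatikonda. The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding. *IEEE Trans. Inform. Theory* 63, 2017.
19. H. Wang, G. Li and C.-L. Tsai. Regression coefficient and autoregressive order shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 69, 2007.

## Appendix: Proofs

Constants $C$ do not depend on $n$ and may change between lines. The identity matrix is $\mathbf I$. We use six facts.

**(F1)** The relation $\approx$ respects sums and products, and $M\approx\psi$ implies $n^{-1}\operatorname{tr}M\to\int\psi$. If also $M\succeq C^{-1}\mathbf I$ and $\psi>0$, then $M^{-1}\approx1/\psi$ and $n^{-1}\log\det M\to\int\log\psi$. See [11]; continuous symbols follow by uniform polynomial approximation. In particular $G_\phi\approx d_\phi$. Chebyshev's inequality gives $\epsilon^\top M\epsilon/n\to\int f\psi$ in probability.

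**(F2)** The Szegő–Kolmogorov formula gives $\det\Gamma(\psi)\ge\exp(n\int\log\psi)$. A nonnegative trigonometric polynomial $\psi$ of degree less than $r$ satisfies $\int\log\psi\ge\log\int\psi-r\log4$. This follows from Fejér–Riesz factorization and Mahler's coefficient bound. Also $\int\log d_\phi=0$.

**(F3)** For $N\le2\bar s$, at most $\binom pN2^{rN}\le e^{NL+o(n)}$ column sets meet exactly $N$ series. The error is uniform because $\bar s=o(n)$. Hence there are at most $e^{sL+o(n)}$ sets of any size $s\le2\bar s$.

**(F4)** Whp $\|[\epsilon,X_T]\|^2\le C(n+L|T|)$ for all $|T|\le2\bar s$. Indeed, the image of a fixed unit vector is Gaussian with covariance at most $C\mathbf I$. Apply $\Pr(\chi_n^2>x)\le2^{n/2}e^{-x/4}$, a $\frac12$-net of size $5^{|T|+1}$, and (F3).

**(F5)** The matrices $A(\phi)$ and $A(\phi)^{-1}$ are uniformly bounded on $\mathcal A$. Hence $G_\phi\preceq C\mathbf I$ and $G_{\phi'}^{-1}\preceq(1+C|\phi-\phi'|)G_\phi^{-1}$.

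**(F6)** At each frequency,
$$F'(w)=\frac f{(wU_r)^2}+\sum_m\frac{v_m}{(wU_{m-1})(wU_m)},\qquad wU_m=1+w\sum_{i\le m}\frac{v_i}i .$$
So $F$ is increasing and concave in $w$, and $F'\le f+\sum_mv_m$. If $w=1/(c\sigma^2d_\phi)$ and $v_m=mc\sigma^2k_m$, then $U_m=c\sigma^2u_m$ and
$$c\,\Psi(w,v)=Q/\sigma^2+cI. \tag{5}$$
If moreover $\sigma^2=Q$, then $F'(w)=g$.

### Proof of Lemma 1

Let $\gamma_S$ be the least singular value of $n^{-1/2}[\epsilon,X_{S\cup S^*}]$. The image of a unit vector $(b_0,b)$ under $[\epsilon,X_{S\cup S^*}]$ is a Gaussian series with spectrum at least $C^{-1}(b_0^2+\sum_j|b_j|^2)$. By (F2) its density is at most $C^n$. Its norm is therefore at most $2x\sqrt n$ with probability at most $(Cx)^n$.

Let $\mathcal E$ be the event in (F4). A net of the unit sphere with mesh $x/(C\sqrt L)$ gives, for $x\le1$,
$$\Pr(\gamma_S\le x,\ \mathcal E)\le(C\sqrt L/x)^{2\bar s+1}(Cx)^n\le C^nx^{\,n-2\bar s-1},$$
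where we used $\bar s\log L=o(n)$. With $N=n-2\bar s-2$, integration yields $E[\gamma_S^{-N};\mathcal E]\le C^n$. By (F3) and Markov's inequality, whp
$$\sum_{|S|=s}\gamma_S^{-N}\le C^ne^{sL}\qquad\text{for all }s\le\bar s .$$
Keeping a single term proves (b).

By (F5), $R_S(\phi)\ge\gamma_S^2/C$. Since $n/N\ge1$, the models of size $s$ contribute at most
$$C^ne^{-\lambda_ns}\big(C^ne^{sL}\big)^{n/N}\le C^ne^{-(c-1)sL/2}$$
to the sum in (a), for large $n$. Sum over $s>Bn/(2L)$ and take $B$ large. ∎

### Proof of Lemma 2

Say that series $j$ has *level* $|T_j|$. Fix a small $\eta>0$. Round the part of $b$ at each level to an $\eta$-net of the ball of radius $B$, using a net that depends only on the columns at that level. For each $T$ there are $e^{O(|T|)}=e^{o(n)}$ rounded vectors. Rounding changes $v$ by $O(\eta)$ in supremum norm, and $\Psi(w,\cdot)$ is Lipschitz. By (F4), rounding changes the exponent in the lemma by $O(\eta n)$. So it suffices to treat rounded $b$.

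The possible values of $v$ lie in a fixed compact set. Take a finite $\eta$-net $\mathcal V$ of it. For $\tilde v\in\mathcal V$ put
$$\mathbf U_0=W^{-1},\qquad \mathbf U_m=\mathbf U_{m-1}+\Gamma(\tilde v_m)/m .$$

Fix $(T,b,\tilde v)$, and let $\xi_m$ be the contribution of level $m$ to $Xb$. The vectors $\xi_m\sim N(0,V_m)$, with $V_m=\Gamma(v_m)$, are independent of each other and of $\epsilon$. Put $e_{r+1}=\epsilon$ and $e_m=e_{m+1}-\xi_m$, so that $e_1=\epsilon-Xb$. Define
$$\ell_m=\frac{e_{m+1}^\top(\mathbf U_{m-1}+V_m/m)^{-1}e_{m+1}-e_m^\top\mathbf U_{m-1}^{-1}e_m}{2m}+\frac12\log\det\Big(\mathbf I+\frac{\mathbf U_{m-1}^{-1}V_m}m\Big).$$
Convolving the densities $N(0,m\mathbf U_{m-1})$ and $N(0,V_m)$ shows that
$$E\big[e^{\ell_m}\mid\epsilon,\xi_{m+1},\dots,\xi_r\big]=1 .$$

Let $N_m$ be the number of series of level at least $m$, and put
$$\Lambda_m=\sum_{i\ge m}\ell_i-LN_m .$$
This depends only on $\tilde v$ and on the part of $(T,b)$ at levels $m,\dots,r$. Sum $e^{\Lambda_m}$ over $\tilde v$ and over the distinct such parts. By (F3) the sum has expectation at most $e^{o(n)}$. So whp each of these $r$ sums is at most $e^{\eta n}$. Using the whole sum for $m=1$ and single terms for $m\ge2$, we get
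$$\sum_{T,b,\tilde v}\exp\Big(\sum_m\Lambda_m\Big)\le e^{r\eta n}. \tag{6}$$

Since $\sum_mN_m=|T|$, we have $\sum_m\Lambda_m=\sum_mm\ell_m-L|T|$. For each $(T,b)$, keep in (6) only a $\tilde v$ within $\eta$ of $v$. Then $\|\mathbf U_{m-1}+V_m/m-\mathbf U_m\|\le\eta$. All the inverses are bounded, and $\|e_m\|^2\le Cn$ by (F4). The quadratic forms therefore telescope:
$$2\sum_mm\ell_m=\epsilon^\top\mathbf U_r^{-1}\epsilon-e_1^\top We_1+\sum_mm\log\frac{\det\mathbf U_m}{\det\mathbf U_{m-1}}+O(\eta n).$$
Apply (F1) to the finitely many $\tilde v$. The right side equals $n\Psi(w,v)-e_1^\top We_1+O(\eta n)+o_P(n)$, uniformly in $(T,b)$. Substitute this in (6) and take $\eta$ small. ∎

### Proof of Lemma 3

Fix $h\in\mathcal H$ and replace $k_1$ by $k_1+t_0h$, with $t_0>0$ small. This lowers $Q$, and by dominated convergence it changes $I$ by $o(1)$ as $t_0\to0$. So it suffices to treat the modified $k$.

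*Step 1: a chain of matrices.* We pass from $cQ\{G_\phi+\Gamma(\sum_mk_m)\}$ down to $cQG_\phi$ by deterministic steps $U\mapsto U_+=U-K$. In a step of *level* $m$, we have $K=\Gamma(|b|^2h')$ with $\|b\|_0\le m$ and $h'\in\mathcal H$.

First remove $k_r,\dots,k_2$ and $k_1-t_0h$, in that order, at levels $r,\dots,1$. Each is a finite sum of generators of its cone, and each generator is removed in $n_0$ equal slices. In these steps $U_+\succeq cQt_0\Gamma(h)$, so $K\preceq(C/n_0)U_+$ with $C$ depending on $t_0$. The inequality $x\le(1+x)\log(1+x)$ gives
$$\operatorname{tr}(U_+^{-1}K)\le(1+C/n_0)\log(\det U/\det U_+).$$
By (F1), the sum of $m\operatorname{tr}(U_+^{-1}K)$ over these steps is at most $(1+C/n_0)nI+o(n)$.

Next remove $t_0h$ at level one. The constants in this part do not depend on $t_0$. If $\iota=0$, use one step, whose trace is at most $Ct_0n$. If $\iota=1$, halve the remaining coefficient $t$ until $t\le n^{-2}$, and then remove the rest. Here $G_\phi\succeq DD^\top/C$, and the eigenvalues of $DD^\top$ are
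$$4\sin^2\frac{(2j-1)\pi}{4n+2}\ \ge\ \frac{j^2}{4n^2},\qquad j=1,\dots,n .$$
A halving step ending at $t$ thus has trace at most $C\sum_jt/(t+j^2/n^2)\le Cn\sqrt t$. These traces sum to at most $Cn\sqrt{t_0}$. The last step has trace $O(1)$.

Given $\eta>0$, take $t_0$ small and then $n_0$ large. For large $n$,
$$\sum_{\text{steps}}m\operatorname{tr}(U_+^{-1}K)\le n(I+\eta). \tag{7}$$
Every step has $K\preceq CU_+$. The number of steps $N$ is $O(1)$ if $\iota=0$ and $O(\log n)$ if $\iota=1$. By Condition 2, $NL=o(n)$ and $\log N=o(L)$.

*Step 2: one round of screening.* Give each step its own pool of at least $p/(CN)$ series with the required spectrum $h'$, the pools being disjoint. Start from the residual $e=\epsilon$.

At a step of level $m$, put $\mathbf w=U^{-1}e$ and $\nu^2=\mathbf w^\top K\mathbf w$. If $\nu=0$ then $e=0$, and no column is needed. Otherwise apply the filter $b$ to each series in the pool. This gives vectors $\xi_j\sim N(0,K)$, independent of each other and of the past, each spanned by at most $m$ columns. Write
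$$\xi_j=Z_jK\mathbf w/\nu+\xi_j^\perp,\qquad Z_j=\mathbf w^\top\xi_j/\nu .$$
Given the past, the $Z_j$ are standard normal and independent of the $\xi_j^\perp$. Also $\mathbf w^\top\xi_j^\perp=0$ and $\operatorname{Cov}(\xi_j^\perp)\preceq K$.

The number of $Z_j$ above $\sqrt{2(1-\eta)L}$ is binomial with mean at least $ne^{\eta L/2}/(CN)\ge2n$. It is below $n$ with probability at most $e^{-n/4}$. Put $s=\lceil\nu^2/(2mL)\rceil$. Stop the construction if that number is below $n$ or if $s>n$.

Otherwise choose the $s$ series with the largest $Z_j$. With sums over the chosen series, set
$$e_+=e-\frac{\nu\sum\xi_j}{\sum Z_j}=U_+\mathbf w-\zeta,\qquad \zeta=\frac{\nu\sum\xi_j^\perp}{\sum Z_j}.$$
Given the past and the $Z_j$, the vector $\zeta$ is centered Gaussian with
$$\operatorname{Cov}(\zeta)\preceq\frac{\nu^2}{2(1-\eta)sL}K\preceq\frac m{1-\eta}K .$$
Since $\mathbf w^\top\zeta=0$, we have the exact identity
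$$e_+^\top U_+^{-1}e_+=e^\top U^{-1}e-\nu^2+\zeta^\top U_+^{-1}\zeta .$$

*Step 3: the total cost.* Let
$$\Xi=e^\top U^{-1}e+2L\cdot(\text{number of columns used}).$$
Since $2Lms\le\nu^2+2mL$, a step increases $\Xi$ by at most $2rL+\zeta^\top U_+^{-1}\zeta$. The last term is nonnegative. Its conditional mean is at most $m\operatorname{tr}(U_+^{-1}K)/(1-\eta)$, and its conditional variance is at most $Cn$.

Initially $\Xi=n/c+o_P(n)$, by (F1). By (7) and Chebyshev's inequality for martingale differences,
$$\Xi/n\le\frac1c+\frac{I+\eta}{1-\eta}+o_P(1)$$
throughout the executed steps. As $\nu^2\le\Xi$, whp the construction never stops.

Let $S$ consist of $S^*$ and the chosen columns. Then $|S|=O(n/L)$, so $|S|\le\bar s$ for large $n$. At the end $U=cQG_\phi$, so
$$\frac{\mathrm{RSS}_S(\phi)}{ncQ}+\langle S\rangle\le\frac1c+\frac{I+\eta}{1-\eta}+o_P(1).$$
Now use $\log R_S\le\log Q+R_S/Q-1$ and take $\eta$ small. This proves the first claim. The second follows from (F5), because every neighborhood of $\phi$ has positive $\mu$-measure. ∎

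### Proof of Theorem 3.1

*Step 1: the minimizers.* The function $I$ is continuous by dominated convergence, and $Q$ is lower semicontinuous by Fatou's lemma. Put $t=\int\sum_mk_m$. Then $u_r\le C(1+t)$, and (F2) gives $I\ge\int\log u_r\ge\log t-C$. Hence $P_c\ge(c-1)\log t-C$ for $t\ge1$. So $\mathcal M$ is nonempty and compact.

For $0<\eta\le1$, define $Q^\eta$, $I^\eta$ and $P_c^\eta$ by (1) with $u_0=d_\phi+\eta$. The functions $P_c^\eta$ are continuous, have compact sublevel sets, and increase to $P_c$ as $\eta\downarrow0$. Therefore $\min P_c^\eta\uparrow P^*$.

*Step 2: the posterior concentrates on near-minimizers of $\mathcal J$.* Lemma 3 gives $Z_n\ge e^{-nP^*/2-o_P(n)}$. By Lemma 1(a) we may discard the pairs $(S,\phi)$ with $\langle S\rangle>B$, for a large $B$. By (F3), $\sum_Se^{-\lambda_n|S|}\le e^{o(n)}$, so we may also discard those with $R_S(\phi)>B$.

For a remaining pair, put $T=S\cup S^*$, $b=\hat\beta-\beta^*$, $v=v(T,b)$ and $\sigma^2=\mathrm{RSS}_S(\phi)/n$. Then $e=\epsilon-Xb$. Lemma 1(b) and (F5) give
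$$C^{-1}\le\sigma^2\le C,\qquad\|b\|\le C,\qquad\|e\|^2\le Cn .$$
Also $\mathcal J=\log\sigma^2+c\langle T\rangle+o_P(1)$, uniformly.

Fix $\delta'>0$ and choose $\eta$ with $\min P_c^\eta\ge P^*-\delta'$. Round $(\phi,\sigma^2)$ to a point $(\tilde\phi,\tilde\sigma^2)$ of a fine finite grid, and take
$$W=(c\tilde\sigma^2)^{-1}(G_{\tilde\phi}+\eta\mathbf I)^{-1},\qquad w=\{c\tilde\sigma^2(d_{\tilde\phi}+\eta)\}^{-1}.$$
By (F5), $c\,e^\top We/n\le1+\delta'$. Identity (5), with $d_{\tilde\phi}+\eta$ in place of $d_\phi$, and the inequality $x\ge1+\log x$ give
$$c\,\Psi(w,v)=Q^\eta/\tilde\sigma^2+cI^\eta\ge1-\log\tilde\sigma^2+P^*-\delta' .$$
Hence, whp,
$$c\big\{e^\top We/n+\langle T\rangle-\Psi(w,v)\big\}\le\mathcal J-P^*+4\delta' .$$
Apply Lemma 2 at each grid point. Each $T$ arises from at most $2^{|S^*|}$ models $S$. Since $\delta'$ is arbitrary,
$$\sum_S\sup_\phi\exp\Big\{-\frac n{2c}(\mathcal J-P^*)\Big\}\le e^{o_P(n)}, \tag{8}$$
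where only the remaining pairs are included.

Raising (8) to the power $c>1$ gives $Z_n\le e^{-nP^*/2+o_P(n)}$, which proves the first limit. By (8), the remaining pairs with $\mathcal J\ge P^*+\delta$ have total weight at most
$$\exp\Big\{-\frac n2\big(P^*+(1-1/c)\delta\big)+o_P(n)\Big\}.$$
So for every $\delta>0$ the posterior concentrates on remaining pairs with $\mathcal J<P^*+\delta$. By Lemma 3, whp every minimizer of $\mathcal J$ is such a pair.

*Step 3: the structure of near-minimizers.* Put $s=\langle T\rangle$ and $E_i=e^\top M_ie/n$. The vector $(\phi,v,\sigma^2,s,(E_i))$ lies in a fixed compact set.

Fix $\tilde\phi\in\mathcal A$, $\alpha>0$, $\eta\in(0,1]$ and an index $i$. The matrix $\alpha(G_{\tilde\phi}+\eta\mathbf I)^{-1}+tM_i$ satisfies the hypothesis of Lemma 2 whenever $|t|\le\alpha/C$, where $C$ does not depend on $\eta$. A single term of that lemma and (F5) give, up to a uniform $o_P(1)$,
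$$\alpha(1+C|\phi-\tilde\phi|)\sigma^2+tE_i+s\ \ge\ \Psi\Big(\frac\alpha{d_{\tilde\phi}+\eta}+t\psi_i,\ v\Big). \tag{9}$$
Step 2 gives, up to an arbitrarily small error,
$$\log\sigma^2+cs\le P^*. \tag{10}$$

These constraints are continuous on a compact set. So finitely many of them, holding with a small enough error, force the vector to be close to a point that satisfies all of them exactly. It remains to identify such a point.

Take $\tilde\phi=\phi$ and $\alpha=1/(c\sigma^2)$ in (9), and let $\eta\downarrow0$. With $w_0=1/(c\sigma^2d_\phi)$, monotone convergence gives
$$1/c+tE_i+s\ge\Psi(w_0+t\psi_i,v)\qquad\text{for all small }|t|. \tag{11}$$
Put $k_m=v_m/(mc\sigma^2)$. At $t=0$, (5) and (11) give $1+cs\ge Q/\sigma^2+cI$. Together with (10), this yields
$$P^*\ \ge\ \log\sigma^2+cs\ \ge\ P_c(\phi,k)+\Big(\frac Q{\sigma^2}-1-\log\frac Q{\sigma^2}\Big).$$
The bracket is nonnegative and vanishes only if $\sigma^2=Q$. Hence $(\phi,k)\in\mathcal M$, $\sigma^2=Q$ and $s=I$. It follows that $\Delta=\int\sum_mv_m=cQ\sum_mm\int k_m$.

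Finally, (11) is an equality at $t=0$, so its two sides have the same derivative there. By (F6) we may differentiate under the integral, and we obtain $E_i=\int\psi_ig$. ∎

### Proof of Theorem 3.2

*The bounds (3).* Take $\phi=\phi^\circ$. With $k_1=th$, the other components zero and $t\to\infty$, the ratio defining $c^*$ tends to $1$. With only $k_m=t|b|^2h$ nonzero, $m=\|b\|_0$ and $t\to0$, it tends to the ratio defining $\kappa$. So $c^*\ge\kappa$.

For the upper bound, put $\psi=f|a_\phi|^2$, so that $\sigma_0^2\le\int\psi$ and $Q=\int\psi u_0/u_r$. Jensen's inequality gives
$$\log\frac{\sigma_0^2}Q\le\frac{\int\psi\log(u_r/u_0)}{\int\psi}\le\frac{\max\psi}{\int\psi}\,I .$$

*Part (ii).* Uniformly on $\mathcal A$, $R_{S^*}(\phi)\to\int f|a_\phi|^2\ge\sigma_0^2$ in probability. If $c<c^*$, some $(\phi,k)$ has $P_c<\log\sigma_0^2$, and Lemma 3 gives the exponential bound. If also $c>1$, no minimizer has $k=0$. Then $I$ is bounded away from zero and infinity on the compact set $\mathcal M$, and Theorem 3.1 gives the model size.

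*Part (i).* For $k\ne0$ we have $P_c\ge\log\sigma_0^2+(c-c^*)I$. So $\mathcal M=\{(\phi^\circ,0)\}$.

Choose $\eta>0$ with $\kappa':=(1+\eta)^4\kappa<c_0$. Then choose a small neighborhood $\mathcal N$ of $\phi^\circ$, and then a small $\delta$. By Theorem 3.1 we may restrict to $\phi\in\mathcal N$ and $\langle S\rangle\le\delta$.

Whp, for all $\phi\in\mathcal N$ and all $b$ supported on a set $T$ with $\langle T\rangle\le2\delta$,
$$\frac{\|A(\phi)Xb\|^2}n\ge\frac1{1+\eta}\sum_j\int|a_\circ|^2|b_j|^2h_j. \tag{12}$$
To see this, take $\phi=\phi^\circ$ and a fixed unit $b$. The left side is a Gaussian quadratic form. It deviates from the sum on the right by a fixed amount with probability at most $e^{-n/C}$. A $\frac14$-net and (F3) cost a factor $e^{\delta n+o(n)}$, and (F5) extends the bound to $\mathcal N$.

For a series $j$ and a nonempty lag set $J$, let $b*x_j$ denote the filtered series, and put
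$$\chi_{j,J}=\sup\Big\{\frac{(\epsilon^\top G_\phi^{-1}(b*x_j))^2}n:\ \phi\in\mathcal N,\ \operatorname{supp}b\subseteq J,\ \int|a_\circ|^2|b|^2h_j=1\Big\}.$$
Given $\epsilon$, this is the squared supremum of a centered Gaussian process spanned by a bounded number of variables. By (F1), whp its variances are at most $(1+\eta)|J|\kappa\sigma_0^2$. Its expected supremum is then bounded. The Borell–TIS inequality gives
$$E[Y_{j,J}\mid\epsilon]\le C,\qquad Y_{j,J}:=\exp\Big\{\frac{\chi_{j,J}}{2(1+\eta)^2|J|\kappa\sigma_0^2}\Big\}.$$
Thus $\sum_{j,J}Y_{j,J}=O_P(p)$, and whp $\max\chi_{j,J}\le C\log p$.

Let $T\supseteq S^*$ with $\langle T\rangle\le2\delta$. Let $H_T$ be the squared norm of the projection of $A(\phi)\epsilon$ on the span of $A(\phi)X_T$. Since $c_0>0$, we have $\log p\le CL$. So (12) gives
$$H_T\le(1+\eta)\sum_{j:\,T_j\ne\emptyset}\chi_{j,T_j}\le C\delta n .$$
As $\mathrm{RSS}_T=\|A(\phi)\epsilon\|^2-H_T$, we get $R_T\ge\sigma_0^2/(1+\eta)$ for small $\delta$. Hence
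$$(R_{S^*}/R_T)^{n/2}\le e^{H_T/(2R_T)}\le\prod_{j:\,T_j\ne\emptyset}Y_{j,T_j}^{\kappa'|T_j|} .$$

The series meeting $S^*$ contribute a factor $O_P(1)$. Uniformly on $\mathcal N$, the total weight of these $T\ne S^*$, relative to the weight of $S^*$, is therefore at most
$$O_P(1)\Big[(1+e^{-\lambda_n})^{r|S^*|}\prod_j\Big(1+\sum_J\big(Y_{j,J}e^{-\lambda_n/\kappa'}\big)^{\kappa'|J|}\Big)-1\Big].$$
This tends to zero, because $\kappa'|J|\ge1$ and $\sum_{j,J}Y_{j,J}e^{-\lambda_n/\kappa'}=O_P(p^{1-c_0/\kappa'+o(1)})=o_P(1)$.

Finally, let $S\not\supseteq S^*$ and $T=S\cup S^*$. By (12), $A(\phi)X\beta^*$ is at distance at least $\sqrt n/C$ from the span of $A(\phi)X_S$. So for small $\delta$,
$$\mathrm{RSS}_S-\mathrm{RSS}_T\ge\big(\sqrt n/C-\sqrt{H_T}\big)^2\ge n/C' .$$
The weight of $S$ is at most $e^{\lambda_n|S^*|-n/C}=o(1)$ times that of $T$. Each $T$ arises from at most $2^{|S^*|}$ such models. This proves (i).

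*Part (iii).* Suppose $c_0<1$. Adding one column multiplies the weight of $S^*$ by at least $e^{-\lambda_n}$, and $pe^{-\lambda_n}\to\infty$. The claim follows.

Otherwise $1\le c_0<\kappa$. Let $(h,b)$ attain $\kappa$, and put $m=\|b\|_0$. Choose $\eta$ with $(1-\eta)^2\kappa>c_0$. Condition on $\epsilon$ and on the series meeting $S^*$. The posterior of $\phi$ given $S=S^*$ is then fixed, and it concentrates on any neighborhood $\mathcal N$ of $\phi^\circ$.

Fix $\phi\in\mathcal N$ and let $e$ be the residual of $S^*$. For each remaining series with spectrum $h$, put $\xi_j=b*x_j$. Adding the corresponding $m$ columns lowers the residual sum of squares by at least
$$\frac{(e^\top G_\phi^{-1}\xi_j)^2}{\xi_j^\top G_\phi^{-1}\xi_j}.$$
The variables $e^\top G_\phi^{-1}\xi_j$ are independent centered Gaussians with variance $n\{\int f|a_\phi|^4|b|^2h+o_P(1)\}$. Since $\log p=o(n)$, the denominators equal $n\{\int|a_\phi|^2|b|^2h+o_P(1)\}$ uniformly in $j$.

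For small $\mathcal N$, the largest reduction is thus at least $2(1-\eta)m\kappa\sigma_0^2\log p$. This holds with conditional probability tending to one, uniformly in $\phi\in\mathcal N$. The weight of the enlarged model then exceeds that of $S^*$ by a factor of at least
$$\exp\{(1-\eta)^2m\kappa\log p-m\lambda_n\}\to\infty .$$
By Fubini's theorem, this holds on a set of $\phi$ whose posterior mass given $S=S^*$ tends to one in probability. This proves (iii).

If $\log n=o(\log p)$, then $c_0=c$, and the last assertion follows from $\kappa\le c^*$. ∎

### Proof of Theorem 4.1

Let $k$ be a minimizer. Since $c<c^*$, we have $k\ne0$ and $I>0$. Comparing with $k=0$ gives
$$Q\le e^{-cI}\int f. \tag{13}$$
The derivative of $t\mapsto P_c(0,tk)$ at $t=1$ is $(\int g-Q)/Q$. It vanishes, so $\int g=Q$.

Take $v_m=mcQk_m$ and $w_0=1/(cQ)$. By (F6), $F$ is concave, $F'(w_0)=g$ and $\int F(w_0)=1/c+I$. Therefore
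$$\int F(1/g)\le\int F(w_0)+\int g\,(1/g-w_0)=1+I .$$
On the other hand, $F(w)\ge f/U_r+\log(wU_r)\ge1+\log(wf)$ for every $w>0$. Taking $w=1/g$ gives
$$\int\log g\ge\int\log f-I .$$
Together with (13) and $\int g=Q$, this proves (4).

The normal equations of Stage 2 involve finitely many forms $e^\top Me$, with $M$ symmetric and $M\approx\cos l\omega$ for some $0\le l\le q$. By Theorem 3.1, $\hat\phi$ approaches the set of order-$q$ Yule–Walker solutions $\phi(g)$ associated with the points of $\mathcal M$. This set is compact, because $g$ is positive and depends continuously on $k$. It remains to show that the set does not contain $\phi^*$.

Suppose $\phi(g)=\phi^*$. A Yule–Walker fit reproduces the first $q$ autocorrelations [2, §8.1], so those of $g$ and $f$ agree. The relative error of the best $q$-lag predictor is then the same under both spectra. Under the AR($q$) spectrum $f$ it equals $\mathrm{fl}(f)$, while under $g$ it is at least $\mathrm{fl}(g)$. This contradicts (4). ∎
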